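\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{Tr}

\title{No Efficient Models for Convex or Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marteau-Ferey, Bach and Rudi built non-negativity into a kernel model without giving up the tractability of linear models, and proposed to do the same for convexity. We show that in high dimension no model of any kind achieves this, for convexity or for monotonicity, unless the polynomial hierarchy collapses. We construct noiseless regression problems whose target is an explicit, well-conditioned, convex polynomial of constant degree. Kernel methods learn these targets in polynomial time. Yet every model that is convex by construction and can be evaluated efficiently fails on some of them: at polynomial size, it does not beat the best constant predictor by any inverse polynomial. This covers kernel sums of squares, SOS-convex polynomials and input-convex networks at once. The complexity assumption cannot be weakened, since a model that avoids the failure exists if and only if $\mathsf{coNP}\subseteq\mathsf{MA}$. For kernel sums of squares with the Gaussian kernel we also prove an unconditional bound: beating the constant predictor in dimension $d$ requires an operator of norm $\exp(\Omega(d\log d))$.
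\end{abstract}

\section{Introduction}

A hard shape constraint asks that a learned function have some property on its whole domain. For non-negativity, Marteau-Ferey, Bach and Rudi \cite{MBR} studied the model $f_A(x)=\phi(x)^\top A\phi(x)$ with $A\succeq0$. Every admissible parameter gives a non-negative function, training is a finite convex program, and the generalization bound does not involve the dimension.

They named two further targets \cite[Remark 2]{MBR}: functions with positive semidefinite values, and convex functions. The first was reached in \cite{Muz}. For the second, and for the monotone functions of isotonic regression, there are many constructions, but none is known to keep pace with linear models in high dimension. One could hope that the right parametrization has simply not been found. We show that there is none.

Our contributions are as follows.
\begin{itemize}
\item[-] We prove a lower bound for all efficient models of convex or monotone functions (Thm.~\ref{thm:models}). Unless $\mathsf{coNP}\subseteq\mathsf{MA}$, each of them is no better than a constant, in mean square, on some polynomial targets of constant degree that have the required shape. We also prove the converse. For learning algorithms, the assumption $\mathsf{NP}\not\subseteq\mathsf{BPP}$ suffices (Thm.~\ref{thm:learners}).
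\item[-] We show that it is NP-hard to distinguish a convex polynomial from one that no convex function predicts better than a constant (Thm.~\ref{thm:reduction}). Earlier hardness results only produce a violation of convexity somewhere in the domain.
\item[-] For the Gaussian kernel we separate the constraints unconditionally. On polynomial targets of constant degree and at fixed accuracy, enforcing non-negativity by a sum of squares costs a norm $d^{O(1)}$. Enforcing convexity or monotonicity can cost $\exp(\Omega(d\log d))$ (Prop.~\ref{prop:easy} and Thm.~\ref{thm:sos}).
\end{itemize}

\section{Background}

Let $\X=[-1,1]^d$ with $d\ge2$. A \emph{shape} is either convexity on $\X$, or monotonicity on $\X$ (non-decreasing in each coordinate). We write $\|f\|_1$ for the sum of the absolute values of the coefficients of a polynomial $f$.

\begin{definition}[Regression problem]
A \emph{problem of degree $D$} in dimension $d$ consists of a rational polynomial $f$ with $\deg f\le D$ and $\|f\|_1\le D$, and of two distributions $\rho_0,\rho_1$ on $\{-1,0,1\}^d$, such that $f=0$ on the support of $\rho_0$ and $f=1$ on the support of $\rho_1$. The distributions are given by Boolean circuits fed with uniform bits, and the whole description has at most $d^D$ bits. The problem \emph{has a shape} if $f$ has it. The risk of $h:\X\to\R$ is
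\[
\risk(h)=\tfrac12\,\E_{\rho_0}(h-f)^2+\tfrac12\,\E_{\rho_1}(h-f)^2 .
\]
\end{definition}

The target has risk $0$, and the best constant has risk $1/4$.

Four properties of linear models serve as the benchmark in \cite{MBR}: convex training ({\bf P1}), universality ({\bf P2}), a finite representation ({\bf P3}), and closed-form calculus ({\bf P4}). Our lower bound concerns a weak quantitative form of {\bf P2}, namely reaching a risk below $1/4$ with a representation of polynomial size. It applies whether or not {\bf P1} and {\bf P4} hold.

\subsection{Models for convex or monotone functions}\label{sec:existing}

\paragraph{Kernel models.} Aubin-Frankowski and Szab\'o \cite{AS} impose tightened constraints on a covering of the domain. Muzellec, Bach and Rudi \cite{Muz} ask that the Hessian agree with a kernel sum of squares at finitely many points, and bound the violation elsewhere by the fill distance. Both guarantees rest on covering $\X$, which takes exponentially many points.

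\paragraph{Sum-of-squares polynomials.} Curmei and Hall \cite{CH} certify the shape of a polynomial on a box by semidefinite programming. The cost is polynomial in $d$ when the degree of the certificate is fixed.

\paragraph{Constrained networks.} Maxima of affine functions, input-convex networks \cite{AXK} and monotone networks \cite{Sill} get their shape from composition rules and sign conditions on the weights. Lower bounds are known for particular architectures \cite{HL,MR}; see Appendix~\ref{app:related}.

\section{Lower Bound for Every Efficient Model}

In each of the exactly constrained models above, a short argument shows that the fitted function has the shape, and the function can be evaluated. We assume nothing else. Recall that $\mathsf{MA}$ is the version of $\mathsf{NP}$ in which the verifier may use randomness.

\begin{definition}[Efficient model]\label{def:model}
An \emph{efficient model} for a shape is a family of functions $h_\theta:[-1,1]^d\to\R$ indexed by a set $\Theta$ of binary strings, each of which specifies $d$ in unary, such that:
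\begin{enumerate}
\item[(i)] $h_\theta$ has the shape for every $\theta\in\Theta$;
\item[(ii)] for $\theta\in\Theta$ and rational $x$, a randomized algorithm computes $h_\theta(x)$ within $\varepsilon$, with probability at least $2/3$, in time polynomial in $1/\varepsilon$ and the lengths of $\theta$ and $x$;
\item[(iii)] $\Theta\in\mathsf{MA}$.
\end{enumerate}
\end{definition}

For example, $\theta$ may list the rational weights of an input-convex network, or a polynomial together with a sum-of-squares certificate. It may also be an unconstrained network together with a machine-checkable proof of its convexity.

\begin{theorem}[No efficient model beats a constant]\label{thm:models}
There is an absolute constant $D$ such that, for either shape, the following are equivalent.
\begin{enumerate}
\item[(a)] There are an efficient model and a polynomial $s$ such that every problem of degree $D$ with the shape, in any dimension $d$, admits $\theta\in\Theta$ with
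\[
|\theta|\le s(d),\qquad \risk(h_\theta)\le\frac14-\frac1{s(d)} .
\]
\item[(b)] For every fixed degree, some efficient model approximates each rational polynomial $f$ of that degree and shape within $\varepsilon$, uniformly on $\X$, with $|\theta|$ polynomial in $d$, $\log(1/\varepsilon)$ and the length of $f$.
\item[(c)] $\mathsf{coNP}\subseteq\mathsf{MA}$.
\end{enumerate}
In particular, (a) is false unless the polynomial hierarchy collapses \cite{BHZ}.
\end{theorem}

The theorem is about expressive power, so unlimited data and training time do not help. If training must be efficient, condition (iii) can be dropped and a weaker assumption is enough.

\begin{theorem}[No efficient constrained learner]\label{thm:learners}
Let $D$ be as above and let $s$ be a polynomial. Consider a randomized polynomial-time algorithm that receives the description of a problem of degree $D$ and always returns a function with the shape, in any representation that can be evaluated as in Def.~\ref{def:model}(ii). Suppose that on problems with the shape its output has risk at most $1/4-1/s(d)$ with probability at least $2/3$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.
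\end{theorem}

Algorithms that only see labelled samples are a special case. Both theorems are proved in Appendix~\ref{app:models}.

\subsection{From recognition to approximation}

Deciding whether a polynomial is convex is NP-hard \cite{AOPT,AH}, but this does not prevent efficient models. Non-negativity is also NP-hard to decide, and $\max(f,0)$ is non-negative by construction. A similar repair exists for convex cubics.

\begin{example}[Cubics have an efficient convex model]\label{ex:cubic}
Convexity of a cubic on a box is NP-hard to decide \cite{AH}. Let $p$ be any cubic with $\nabla^2p(0)\succ0$. Its Hessian is affine, so $\mathcal K=\{y\in\X:\nabla^2p(y)\succeq0\}$ is a convex body on which $p$ is convex. The function
\[
h(x)=\min_{y\in\mathcal K}\ p(y)+3\|p\|_1\textstyle\sum_i|x_i-y_i|
\]
is always convex and can be evaluated by the ellipsoid method. It equals $p$ on $\X$ whenever $p$ is convex there.
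\end{example}

To exclude every repair, the failure of convexity must be forced by the values of $f$ at points that are easy to sample, while remaining hard to detect. The next theorem achieves this (proof in Appendix~\ref{app:reduction}).

\begin{theorem}[Convex, or far from every convex function]\label{thm:reduction}
There is an absolute constant $D$ such that, for either shape, a polynomial-time algorithm maps each 3-CNF formula $\Psi$ of size $N$ to a problem of degree $D$ in dimension $d=O(N\log^{O(1)}N)$ with the following properties.
\begin{enumerate}
\item[(a)] If $\Psi$ is unsatisfiable, then $f$ has the shape. More precisely, on $\X$,
\[
\tfrac1{Dd}I\preceq\nabla^2f\preceq\tfrac Dd I\quad\text{(convex case)},\qquad
\tfrac1{Dd}\le\partial_if\le\tfrac Dd\quad\text{(monotone case)}.
\]
\item[(b)] If $\Psi$ is satisfiable, there are jointly distributed $X\sim\rho_1$ and $Y,Y'\sim\rho_0$ with
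\[
X=\tfrac12(Y+Y')\quad\text{(convex case)},\qquad X\le Y\quad\text{(monotone case)}.
\]
Hence every function $h$ with the shape has $\risk(h)\ge1/4$.
\end{enumerate}
\end{theorem}

A parameter $\theta\in\Theta$ with risk noticeably below $1/4$ is therefore a proof that $\Psi$ is unsatisfiable, and this proof can be checked by sampling.

\section{Construction of the Hard Problems}\label{sec:construction}

We split a satisfying assignment into two random shares and encode each share as a point of $\{0,1\}^d$. Either point can be sampled without knowing the assignment. The encoding is such that a locally consistent point halfway between the two kinds reveals both shares. For an unsatisfiable formula there is no such point, and we glue two different convex functions across the resulting gap.

We start from a \emph{system} $\Phi$ of $m$ constraints on $w\in\F_2^n$. Constraint $j$ involves three distinct variables and reads $w[j]\in S_j$, where $w[j]\in\F_2^3$ lists their values and $S_j\neq\emptyset$. Each variable occurs in at least one and at most $\Delta$ constraints, so $n/3\le m\le\Delta n/3$. The system is \emph{$\gamma$-far} if every assignment violates at least $\gamma m$ constraints. The absolute constants $\gamma,\Delta$ are fixed in Appendix~\ref{app:notation}. By taking disjoint copies we assume $n\ge144$.

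\paragraph{Encoding by points and lines.} Take a $\nu$-regular expander on $[n]$ with parameter $\lambda$, where $\lambda^2=\gamma/(96\Delta)$ and $\nu\ge3$ is a constant (Fact~\ref{fact:exp}). Let $\NN(v)$ be the list of the $\nu$ neighbors of $v$. Set $q=2^\nu$ and identify $\F_2^\nu$ with $\F_q$. For $r\in\F_2^n$, let $r[v]\in\F_q$ consist of the bits of $r$ indexed by $\NN(v)$.

We use $d=8m+q^2n$ coordinates: a block indexed by $\F_2^3$ for each constraint $j$, and a block indexed by the plane $\F_q^2$ for each vertex $v$. A point $z\in\{0,1\}^d$ is thus a family of sets $z^{(j)}\subseteq\F_2^3$ and $z^{(v)}\subseteq\F_q^2$. For $(r,t)\in\F_2^n\times\F_q^n$, define $a(r,t)$ and $b(r,t)$ by
\begin{align*}
a^{(j)}&=\{r[j]\}, & a^{(v)}&=\{(r[v],t_v)\},\\
b^{(j)}&=r[j]+S_j, & b^{(v)}&=\{(\xi,\ r[v]\,\xi+t_v):\xi\in\F_q\}.
\end{align*}
We call these \emph{$a$-points} and \emph{$b$-points}. The first kind stores $r$ in abscissas of points, and the second in slopes of lines. For $w\in\F_2^n$ put
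\[
U_w(r,t)=(r',t'),\qquad r'=r+w,\qquad t'_v=t_v-r'[v]\,r[v].
\]

\begin{lemma}[Coupling]\label{lem:coupling}
Each $U_w$ is a bijection. Let $a=a(r,t)$ and $b=b(U_w(r,t))$. Then $a^{(v)}\subseteq b^{(v)}$ for every vertex $v$, and $a^{(j)}\subseteq b^{(j)}$ if and only if $w$ satisfies constraint $j$. For fixed $(r,t)$, each coordinate of $b$ depends on at most $\nu$ bits of $w$.
\end{lemma}

\paragraph{Local tests.} A \emph{test} $T$ consists of a constraint $j$ and, for each of its three variables $u$, an ordered pair of entries of $\NN(u)$. Counting multiplicities, there are $m\nu^6$ tests. A test \emph{sees} the block of $j$ and the blocks of the six chosen vertices, which makes at most $\kappa=8+6q^2$ coordinates. Write $z_T$ for the restriction of $z$ to them. We say that $z\in\{0,1\}^d$ \emph{passes} $T$ if
\[
a_T\le z_T\le b_T\qquad\text{for some $a$-point $a$ and some $b$-point $b$.}
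\]
Let $\pi(z)$ be the fraction of vertices $v$ with $|z^{(v)}|\ge2$. It is $0$ at $a$-points and $1$ at $b$-points.

\begin{lemma}[No consistent point lies halfway]\label{lem:barrier}
All $a$-points and $b$-points pass all tests. If $\Phi$ is $\gamma$-far, then every $z\in\{0,1\}^d$ with $\pi(z)\in[1/4,3/4]$ fails at least a fraction $\eta=8^{-6}\gamma/2$ of the tests.
\end{lemma}

The two lemmas are proved in Appendix~\ref{app:lemmas}.

\paragraph{Gluing.} The two inequalities in a test give two convex non-decreasing functions $P\le0\le Q$ on $[0,1]^d$, which vanish at all $a$-points and $b$-points. If $\Phi$ is $\gamma$-far, Lemma~\ref{lem:barrier} yields $Q>P+\tau$ on the halfway region, for a constant $\tau>0$. The convex functions $\max(Q,P+\tau)$ and $Q$ agree there. We may therefore use the first on the side of the $a$-points and the second on the side of the $b$-points, and the result is convex. Since $P$ and $Q$ are averages of functions of boundedly many variables, it can be turned into a polynomial of bounded degree (proof in Appendix~\ref{app:glue}).

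\begin{proposition}[A convex increasing polynomial]\label{prop:glue}
There are constants $c,C>0$, depending only on $\gamma$ and $\Delta$, with the following property. From any system $\Phi$ one can compute in polynomial time a rational polynomial $F$, with $\deg F\le C$ and $\|F\|_1\le C$, that equals $1$ at all $a$-points and $0$ at all $b$-points. If $\Phi$ is $\gamma$-far, then on $[0,1]^d$
\begin{equation}\label{eq:F}
\frac cd\le\partial_iF\le\frac Cd\quad\text{for all }i,\qquad \frac cdI\preceq\nabla^2F\preceq\frac CdI .
\end{equation}
\end{proposition}

\paragraph{The two problems.} Let $(r,t)$ and $\sigma\in\{-1,1\}^d$ be uniform and independent, and let $\odot$ be the coordinatewise product. To $\Phi$ we associate the problems
\begin{align}
&\text{convex:} && f(x)=F(x\odot x), && \rho_1\sim\sigma\odot a(r,t), && \rho_0\sim\sigma\odot b(r,t);\label{eq:cvx}\\
&\text{monotone:} && f(x)=F\big(\tfrac{\mathbf 1+x}2\big), && \rho_1\sim2a(r,t)-\mathbf 1, && \rho_0\sim2b(r,t)-\mathbf 1.\label{eq:mon}
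\end{align}

\section{Approximation Properties of Kernel Models}\label{sec:kernel}

The results of this section need no complexity assumption. Let $\phi:\X\to\hh$ be the canonical feature map of the Gaussian kernel $\exp(-\|x-x'\|^2/(2d))$ or of the kernel $\exp(x^\top x'/d)$, and let $f_A=\phi^\top A\phi$. We first record what is cheap (proof in Appendix~\ref{app:easy}).

\begin{proposition}[Linear and non-negative models have polynomial norm]\label{prop:easy}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Phi$ is $\gamma$-far, then for each of the problems \eqref{eq:cvx} and \eqref{eq:mon} there is $g\in\hh$ that has the shape, with $\risk(g)=0$ and $\|g\|_\hh\le d^{O(1)}$.
\item[(b)] Fix $D$ and $\varepsilon>0$. For every polynomial $f\ge0$ on $\X$ with $\deg f\le D$ and $\|f\|_1\le D$, there is $A\succeq0$ with $\sup_\X|f-f_A|\le\varepsilon$ and $\tr A\le d^{O_{D,\varepsilon}(1)}$.
\end{enumerate}
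\end{proposition}

Combine (b) with the representer theorem and the Rademacher bound of \cite[Thms.~1 and 5]{MBR}. It follows that their model learns these non-negative polynomials to any fixed accuracy, under any distribution, with polynomially many samples and in polynomial time.

The natural analogue for convexity requires the Hessian to be a matrix-valued kernel sum of squares on all of $\X$ \cite{Muz}. Its diagonal entries then have the form $f_{A_i}$, where the $A_i\succeq0$ are the diagonal blocks of the operator. We use only this consequence. Write $\mathcal D_i=\partial_i^2$ in the convex case and $\mathcal D_i=\partial_i$ in the monotone case.

\begin{theorem}[Sums of squares do not beat a constant]\label{thm:sos}
There are absolute constants $D$ and $c>0$ such that, for either shape and infinitely many $d$, some problem of degree $D$ with the shape satisfies the following for all $h\in C^2(\X)$.
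\begin{enumerate}
\item[(a)] If $\mathcal D_ih=f_{A_i}$ on $\X$ with $A_i\succeq0$ for each $i$, then
\[
\risk(h)\ \ge\ \frac14-e^{-c\,d\log d}\,\max_i\|A_i\|_{\rm op}.
\]
\item[(b)] If each $\mathcal D_ih$ has the form $s_0+\sum_{l=1}^d(1-x_l^2)s_l$, where $s_0,\dots,s_d$ are sums of squares of polynomials of degree at most $cd$, then $\risk(h)\ge1/4$.
\end{enumerate}
The problem comes from a $\gamma$-far system, so Prop.~\ref{prop:easy}(a) applies to it.
\end{theorem}

The proof is in Appendix~\ref{app:sos}. The operator norm is dominated by the nuclear and Frobenius norms, so (a) covers both regularizers of \cite{MBR}. Part (b) covers polynomial certificates on a box, as in \cite{CH}, up to a degree linear in $d$.

\section{Extensions: Exponential Size and Approximate Constraints}

\paragraph{Exponential size.} The dimension in Thm.~\ref{thm:reduction} is nearly linear in $N$. Suppose that statement (a) of Thm.~\ref{thm:models} held with $s(d)=2^{O(d^\alpha)}$ for some $\alpha<1$. The same proof would give Merlin--Arthur refutations of all unsatisfiable 3-CNF formulas in time $2^{N^{\alpha+o(1)}}$. Barring this, the exponent cannot be improved over that of a table of size $2^{O(d)}$, such as the maximum of the tangent planes of $f$ at all points of $\{-1,0,1\}^d$.

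\paragraph{Approximate constraints.} Fix a rational $\beta\in[0,1)$ and weaken Def.~\ref{def:model}(i) to
\[
h\big(\tfrac{y+y'}2\big)\le\tfrac12\big(h(y)+h(y')\big)+\beta\qquad\text{for all }y,y'\in\X .
\]
This holds, for instance, if $\nabla^2h\succeq-(2\beta/d)I$, which is the type of guarantee given in \cite{Muz}. Unless $\mathsf{coNP}\subseteq\mathsf{MA}$, no such model reaches risk $(1-\beta)^2/4-1/s(d)$ at polynomial size $s(d)$ on all convex problems of degree $D$ (see Appendix~\ref{app:models}).

\begin{remark}[What is not claimed]
The hard distributions are designed for the purpose. Our theorems exclude distribution-free guarantees, which kernel methods and the model of \cite{MBR} enjoy, and say nothing about uniform or Gaussian designs. Our constant $D$ is large. Example~\ref{ex:cubic} shows that hard convex targets need degree at least four, and we do not know whether four suffices.
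\end{remark}

\appendix

\section{Notation and basic definitions}\label{app:notation}

A Boolean vector is identified with its support. The degree of a real function on $\F_2^n$ is its Fourier degree. A \emph{constant} may depend on previously fixed constants, but never on $\Phi$ or $d$. We use three standard results.

\begin{fact}[PCP theorem \cite{ALMSS}, with nearly linear size \cite{Din} and bounded occurrences \cite{PY}]\label{fact:pcp}
There are constants $\gamma>0$ and $\Delta$, and a polynomial-time algorithm that maps a 3-CNF formula $\Psi$ of size $N$ to a system $\Phi$ as in Sec.~\ref{sec:construction} with $n=O(N\log^{O(1)}N)$. The system is satisfiable if $\Psi$ is, and $\gamma$-far otherwise.
\end{fact}

\begin{fact}[Expanders; see \cite{HLW,Din}]\label{fact:exp}
For each $\lambda>0$ there is $\nu\ge3$ such that, for every $n$, one can construct in time polynomial in $n$ an undirected $\nu$-regular multigraph on $[n]$ whose normalized adjacency matrix has norm at most $\lambda$ on vectors of mean zero.
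\end{fact}

\begin{fact}[Grigoriev \cite{Gri}, Schoenebeck \cite{Sch}]\label{fact:xor}
There are constants $\Delta_0$ and $c_0>0$ with the following property. Draw $\Delta_0n$ independent uniform equations $w_{u_1}+w_{u_2}+w_{u_3}=y$ over $\F_2$, each on three distinct variables. With probability tending to one, every assignment violates at least $40\%$ of them, and there is a linear functional $\pE$ on real functions of $w\in\F_2^n$ such that:
\begin{enumerate}
\item[(i)] $\pE 1=1$, and $\pE$ maps every character into $[-1,1]$;
\item[(ii)] $\pE[g^2]\ge0$ and $\pE[\mathbf 1_{\{w\text{ violates }j\}}\,g^2]=0$ for every equation $j$ and every $g$ of degree at most $c_0n$.
\end{enumerate}
\end{fact}

Here $\pE$ is extended by zero to characters of high degree. By (i), Cauchy--Schwarz and Parseval,
\begin{equation}\label{eq:pE}
|\pE g|\le2^{n/2}\max|g|\qquad\text{for every }g .
\end{equation}
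Fact~\ref{fact:pcp} stays true if $\gamma$ is decreased or $\Delta$ is increased. We fix them with $\gamma\le0.3$ and $\Delta\ge180\Delta_0$.

\section{Proofs and additional discussions}

\subsection{Proof of Lemmas~\ref{lem:coupling} and~\ref{lem:barrier}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
From $(r',t')$ one recovers $r$ and then $t$, so $U_w$ is a bijection. The line $b^{(v)}$ has slope $r'[v]$ and intercept $t_v-r'[v]r[v]$, so it contains $(r[v],t_v)$. Next, $r[j]\in r[j]+w[j]+S_j$ if and only if $w[j]\in S_j$. Finally, $b^{(v)}$ depends on $w$ only through $w[v]$, and $b^{(j)}$ only through $w[j]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $T$ be a test with constraint $j$, and choose $w$ satisfying this one constraint. By Lemma~\ref{lem:coupling}, $a(r,t)_T\le b(U_w(r,t))_T$ for all $(r,t)$. As $U_w$ is onto, every $a$-point and every $b$-point passes $T$.

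Now let $\Phi$ be $\gamma$-far and $\pi(z)\in[1/4,3/4]$. Call a vertex $v$ \emph{large} if $|z^{(v)}|\ge2$, and \emph{small} otherwise.

\paragraph{Step 1. Most variables have neighbors of both kinds.} Let $p_u$ be the fraction of large entries in $\NN(u)$. Fact~\ref{fact:exp} gives $\frac1n\sum_u(p_u-\pi(z))^2\le\lambda^2/4$. Call $u$ \emph{balanced} if $p_u\in[1/8,7/8]$. By Chebyshev's inequality, at most $16\lambda^2n$ variables are unbalanced. They occur in at most $16\lambda^2n\Delta\le48\lambda^2\Delta m=\gamma m/2$ constraints. Call the remaining constraints balanced.

\paragraph{Step 2. Decoding an assignment.} For each balanced $u$, choose a uniform small entry $v_u$ and a uniform large entry $v'_u$ of $\NN(u)$, all independently. The graph is undirected, so $u$ occurs in $\NN(v_u)$ and in $\NN(v'_u)$. Define two bits as follows.
\begin{itemize}
\item If $z^{(v_u)}$ is a single point, $\hat r_u$ is the bit of its abscissa at the first position of $u$ in $\NN(v_u)$.
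\item If $z^{(v'_u)}$ lies on a non-vertical line, which is then unique, $\hat r'_u$ is the bit of its slope at the first position of $u$ in $\NN(v'_u)$.
\end{itemize}
Set all bits not yet defined to zero, and let $\hat w=\hat r+\hat r'$.

For a balanced constraint $j$, let $T_j$ be the test made of $j$ and the pairs $(v_u,v'_u)$ of its three variables. Suppose that $z$ passes $T_j$, say $a(r,t)_{T_j}\le z_{T_j}\le b(r',t')_{T_j}$, and let $u$ be a variable of $j$. The set $z^{(v_u)}$ has at most one element and contains $(r[v_u],t_{v_u})$, so $\hat r_u=r_u$. The set $z^{(v'_u)}$ has at least two elements and lies on a line of slope $r'[v'_u]$, so $\hat r'_u=r'_u$. The block of $j$ gives $r[j]\in r'[j]+S_j$. Hence $\hat w$ satisfies $j$.

\paragraph{Step 3. Counting.} For every outcome of the choices, $\hat w$ violates at least $\gamma m/2$ balanced constraints, so at least $\gamma m/2$ of the tests $T_j$ fail. Each $T_j$ is uniform on a set containing at least a fraction $8^{-6}$ of the $\nu^6$ tests with constraint $j$. If $z$ fails a fraction $\eta_j$ of these $\nu^6$ tests, then $T_j$ fails with probability at most $8^6\eta_j$. Taking expectations gives $8^6\sum_j\eta_j\ge\gamma m/2$, which is the claim.
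\end{proof}

\subsection{Proof of Proposition~\ref{prop:glue}}\label{app:glue}

\begin{lemma}[Local polynomials]\label{lem:local}
Let $g:\R^l\to\R$ be convex, non-decreasing in each variable, and rational on $\{0,1\}^l$. For every $\delta>0$ there is a rational polynomial $\tilde g$ with $\tilde g=g$ on $\{0,1\}^l$ and, on $[0,1]^l$,
\[
|\tilde g-g|\le\delta,\qquad\partial_i\tilde g\ge-\delta,\qquad\nabla^2\tilde g\succeq-\delta I .
\]
\end{lemma}

\begin{proof}
Convolve $g$ with a smooth probability density of small support. The result is smooth, convex, non-decreasing and within $\varepsilon$ of $g$ on the cube. Approximate it within $\varepsilon$ in $C^2([0,1]^l)$ by a rational polynomial $p$. Subtract from $p$ the multilinear interpolant of $p-g$ on $\{0,1\}^l$, which is rational and has $C^2$ norm $O_l(\varepsilon)$. Take $\varepsilon$ small enough.
\end{proof}

We now prove the proposition. Each coordinate is seen by at most $\Delta\nu^7$ tests, and $m$ and $n$ are at least constant multiples of $d$. Hence there is an integer constant $K$ such that each coordinate is seen by at most a fraction $K/d$ of the tests.

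\paragraph{Step 1. Two convex functions.} For a test $T$, let $\mathcal A_T$ be the family of supports of the vectors $a_T$, with $a$ an $a$-point. Let $\mathcal M_T$ be the family of sets of coordinates seen by $T$ that are contained in no $b$-point. Define
\[
P_T(z)=\max_{M\in\mathcal A_T}\ \sum_{i\in M}(z_i-1),\qquad
Q_T(z)=\max\Big(0,\ \max_{M\in\mathcal M_T}\ 1+\sum_{i\in M}(z_i-1)\Big).
\]
Both are convex and non-decreasing. On $[0,1]^d$ we have $-\kappa\le P_T\le0\le Q_T\le1$. If a Boolean $z$ passes $T$, then it contains a member of $\mathcal A_T$ and no member of $\mathcal M_T$, so $P_T(z)=Q_T(z)=0$. Let $P$ and $Q$ be the averages of $P_T$ and $Q_T$ over all tests.

\paragraph{Step 2. The gap on the continuous cube.} Fix an integer $L\ge2^\kappa$ with $2^\kappa e^{-L}\le\eta/4$, and put $\tau=\eta/(8L)$. Given $z\in[0,1]^d$, let $Z\in\{0,1\}^d$ have independent coordinates with $\Pr(Z_i=1)=z_i^L$. Set
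\[
\Pi(z)=\E\,\pi(Z)=\frac1n\sum_v\Pr\big(|Z^{(v)}|\ge2\big).
\]
This is the average of one fixed polynomial over $n$ disjoint blocks. It equals $0$ at $a$-points and $1$ at $b$-points. We claim that, if $\Phi$ is $\gamma$-far,
\begin{equation}\label{eq:gap}
\Pi(z)\in[1/3,2/3]\quad\Longrightarrow\quad Q(z)-P(z)\ge4\tau .
\end{equation}
The variance of $\pi(Z)$ is at most $1/(4n)$. So $\pi(Z)\in[1/4,3/4]$ with probability at least $1-36/n\ge3/4$. By Lemma~\ref{lem:barrier}, the expected fraction of tests failed by $Z$ is at least $3\eta/4$.

On the other hand, $Z$ fails $T$ only if it contains no member of $\mathcal A_T$, or contains a member of $\mathcal M_T$. The first event has probability at most
\[
\min_{M\in\mathcal A_T}\sum_{i\in M}(1-z_i^L)\le-L\,P_T(z).
\]
Using $z_i\le e^{z_i-1}$ and then the convexity of the exponential, the second has probability at most
\[
\sum_{M\in\mathcal M_T}\prod_{i\in M}z_i^L\le2^\kappa e^{-L(1-Q_T(z))}\le2^\kappa\big(e^{-L}+Q_T(z)\big)\le\frac\eta4+L\,Q_T(z).
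\]
Averaging over $T$ gives $3\eta/4\le\eta/4+L(Q(z)-P(z))$, which is \eqref{eq:gap}.

\paragraph{Step 3. Gluing.} Fix a smooth convex $\psi:\R\to\R$ with $\psi=0$ on $(-\infty,-\tau]$, $0\le\psi'\le1$ and $\psi(0)>0$. Fix a smooth $\chi$ with $\chi=1$ on $(-\infty,1/3]$ and $\chi=0$ on $[2/3,\infty)$. Put
\[
\Gamma(y)=y_2+\chi(y_3)\,\psi(y_1-y_2),\qquad
\mathcal O=\big\{y\in\R^3:\ y_3\notin[\tfrac13,\tfrac23]\ \text{ or }\ y_1-y_2<-\tau\big\}.
\]
Near each point of the open set $\mathcal O$, the function $\Gamma$ coincides with $y_2$ or with $y_2+\psi(y_1-y_2)$. Therefore, on $\mathcal O$,
\begin{equation}\label{eq:Gamma}
\nabla^2\Gamma\succeq0,\qquad\partial_3\Gamma=0,\qquad\partial_1\Gamma,\ \partial_2\Gamma\ge0,\qquad\partial_1\Gamma+\partial_2\Gamma=1 .
\end{equation}

Fix a rational $\delta$ with $0<\delta\le\min(\tau,\psi(0)/(20K))$. Apply Lemma~\ref{lem:local} to each $P_T$ and $Q_T$, as a function of the coordinates seen by $T$, and let $\tilde P,\tilde Q$ be the averages of the resulting polynomials. Each $P_T$ and $Q_T$ is determined by a family of subsets of at most $\kappa$ coordinates. So these polynomials can be taken from a finite list that does not depend on $\Phi$.

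Let $\mu=(\tilde P,\tilde Q,\Pi)$. It maps $[0,1]^d$ into the box $B=[-\kappa-1,2]^3$, all $a$-points to $(0,0,0)$, and all $b$-points to $(0,0,1)$. By the definition of $K$, there is a constant $C_1$ such that on $[0,1]^d$
\begin{align}
&\partial_i\mu_l\ge-\frac{\delta K}d, &&\nabla^2\mu_l\succeq-\frac{\delta K}dI &&(l=1,2),\label{eq:mu-lower}\\
&|\partial_i\mu_l|\le\frac{C_1}d, &&\|\nabla^2\mu_l\|_{\rm op}\le\frac{C_1}d &&(l=1,2,3).\label{eq:mu-upper}
\end{align}
For any $H\in C^2(B)$, the chain rule gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\partial_i(H\circ\mu)&=\sum_l\partial_lH(\mu)\,\partial_i\mu_l,\\
\nabla^2(H\circ\mu)&=\sum_{l,l'}\partial_l\partial_{l'}H(\mu)\,\nabla\mu_l\nabla\mu_{l'}^\top+\sum_l\partial_lH(\mu)\,\nabla^2\mu_l .
\end{aligned}
\end{equation}
By \eqref{eq:mu-upper}, $\|\nabla\mu_l\|^2\le C_1^2/d$. Hence, for a constant $C_2$,
\begin{equation}\label{eq:stable}
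|\partial_i(H\circ\mu)|\le\frac{C_2}d\|H\|_{C^2(B)},\qquad\|\nabla^2(H\circ\mu)\|_{\rm op}\le\frac{C_2}d\|H\|_{C^2(B)} .
\end{equation}

Suppose that $\Phi$ is $\gamma$-far. By \eqref{eq:gap}, $\tilde P-\tilde Q\le-4\tau+2\delta<-\tau$ wherever $\Pi\in[1/3,2/3]$. So $\mu$ maps the whole cube into $\mathcal O$. Combining \eqref{eq:Gamma}, \eqref{eq:mu-lower} and \eqref{eq:chain}, we obtain
\begin{equation}\label{eq:almost}
\partial_i(\Gamma\circ\mu)\ge-\frac{\delta K}d,\qquad\nabla^2(\Gamma\circ\mu)\succeq-\frac{\delta K}dI\qquad\text{on }[0,1]^d .
\end{equation}

\paragraph{Step 4. Passing to a polynomial.} Fix a rational polynomial $\tilde\Gamma$ with $\|\tilde\Gamma-\Gamma\|_{C^2(B)}\le\min(\delta K/C_2,\ \psi(0)/8)$. It does not depend on $\Phi$. Define
\[
G(z)=\tilde\Gamma(\mu(z))+\frac{3\delta K}d\sum_{i=1}^d\Big(z_i+\frac{z_i^2}2\Big).
\]
All $a$-points have the same number of ones, and so do all $b$-points. Hence, for any $\Phi$, the polynomial $G$ takes a single value $g_1$ on $a$-points and a single value $g_0$ on $b$-points. Since $\Gamma(0,0,0)=\psi(0)$ and $\Gamma(0,0,1)=0$,
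\[
g_1-g_0\ge\psi(0)-\tfrac14\psi(0)-\tfrac92\delta K\ge\tfrac12\psi(0).
\]
Both $|g_0|$ and $|g_1|$ are bounded by constants. Set $F=(G-g_0)/(g_1-g_0)$.

Each $\mu_l$ is an average of polynomials from a fixed finite list, and $\|\cdot\|_1$ is submultiplicative. So $\deg F$ and $\|F\|_1$ are bounded by constants, and $F$ can be expanded in time polynomial in $d$. If $\Phi$ is $\gamma$-far, then \eqref{eq:almost}, together with \eqref{eq:stable} for $H=\tilde\Gamma-\Gamma$, gives $\partial_iG\ge\delta K/d$ and $\nabla^2G\succeq(\delta K/d)I$. This proves the lower bounds in \eqref{eq:F}. The upper bounds follow from \eqref{eq:stable} for $H=\tilde\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

Map $\Psi$ to $\Phi$ by Fact~\ref{fact:pcp}, and output \eqref{eq:cvx} or \eqref{eq:mon}. Here $d=O(n)$. Since $q$ is a power of two, $\rho_0$ and $\rho_1$ are sampled exactly by circuits of size $O(d)$. By Prop.~\ref{prop:glue}, this is a problem of degree $D$ once $D$ is a large enough constant.

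(a) If $\Psi$ is unsatisfiable, \eqref{eq:F} holds. In the monotone case $\partial_if=\frac12\partial_iF$. In the convex case
\[
\nabla^2f(x)=4\diag(x)\,\nabla^2F(x\odot x)\,\diag(x)+2\diag\big(\nabla F(x\odot x)\big),
\]
which lies between $(2c/d)I$ and $(6C/d)I$.

(b) Let $w$ satisfy $\Phi$. Draw $(r,t)$ uniformly, and put $a=a(r,t)$ and $b=b(U_w(r,t))$. By Lemma~\ref{lem:coupling}, $U_w(r,t)$ is uniform and $a\le b$. In the monotone case take $X=2a-\mathbf 1$ and $Y=Y'=2b-\mathbf 1$.

In the convex case, let $\sigma'_i=\sigma_i$ if $a_i=1$ and $\sigma'_i=-\sigma_i$ otherwise. Given $(r,t)$, the vector $\sigma'$ is uniform. Take $X=\sigma\odot a$, $Y=\sigma\odot b$ and $Y'=\sigma'\odot b$. These have the required laws, and $(Y+Y')/2=\sigma\odot a\odot b=X$.

In both cases $\E_{\rho_1}h\le\E_{\rho_0}h$ for every $h$ with the shape. Finally, every function $h$ satisfies, by Jensen's inequality,
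\begin{equation}\label{eq:risk}
\risk(h)\ge\tfrac12(\E_{\rho_0}h)^2+\tfrac12(1-\E_{\rho_1}h)^2\ge\tfrac14\big(1-(\E_{\rho_1}h-\E_{\rho_0}h)\big)^2 .
\end{equation}
This gives $\risk(h)\ge1/4$. \qed

\subsection{Proof of Theorems~\ref{thm:models} and~\ref{thm:learners}}\label{app:models}

A convex function may take huge values with tiny probability, so its means cannot be estimated by sampling. We clip it, at two different levels. Let $[y]_l=\min(\max(y,0),l)$ and
\[
\adv(h)=\E_{\rho_1}[h]_1-\E_{\rho_0}[h]_2 .
\]

\begin{lemma}[A checkable statistic]\label{lem:adv}
Every $h$ satisfies $\risk(h)\ge\frac14(1-\adv(h))^2\ge\frac14-\frac12\adv(h)$. In case (b) of Thm.~\ref{thm:reduction}, every $h$ with the shape satisfies $\adv(h)\le0$.
\end{lemma}

\begin{proof}
We have $h^2\ge[h]_2^2$ and $(1-h)^2\ge(1-[h]_1)^2$, and the first claim follows as in \eqref{eq:risk}. In the monotone case, $[h(X)]_1\le[h(Y)]_2$. In the convex case we show
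\begin{equation}\label{eq:clip}
[h(X)]_1\le\tfrac12\big([h(Y)]_2+[h(Y')]_2\big).
\end{equation}
If $h(Y)$ or $h(Y')$ exceeds $2$, the right side is at least $1$. Otherwise it is non-negative and at least $\frac12(h(Y)+h(Y'))\ge h(X)$. Taking expectations finishes the proof.
\end{proof}

Suppose $h$ can be evaluated as in Def.~\ref{def:model}(ii). Taking medians of repeated evaluations and applying Hoeffding's inequality, we can estimate $\adv(h)$ within $1/(2s(d))$, with probability $0.99$, in time polynomial in $d$, $s(d)$ and the length of the description of $h$. We say that $h$ is \emph{accepted} if the estimate is at least $1/s(d)$. By Lemma~\ref{lem:adv}:
\begin{itemize}
\item if $\risk(h)\le1/4-1/s(d)$, then $\adv(h)\ge2/s(d)$, and $h$ is accepted with probability at least $0.99$;
\item if $\Psi$ is satisfiable and $h$ has the shape, then $h$ is accepted with probability at most $0.01$.
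\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
Take $D$ from Thm.~\ref{thm:reduction}.

(a)$\Rightarrow$(c). We put unsatisfiability in $\mathsf{MA}$. The verifier computes the problem associated with $\Psi$. A certificate consists of a string $\theta$ of length at most $s(d)$ that specifies the dimension $d$, and of a certificate for $\theta\in\Theta$. The verifier checks the latter with error at most $0.01$, and then checks that $h_\theta$ is accepted, halting if the time bound is exceeded.

If $\Psi$ is unsatisfiable, the problem has the shape, and (a) provides a certificate that passes with probability at least $0.98$. If $\Psi$ is satisfiable, then either $\theta\notin\Theta$ or $h_\theta$ has the shape. In both cases the certificate passes with probability at most $0.01$.

(c)$\Rightarrow$(b). Fix a degree $D'\ge2$. Let $\Theta$ consist of the triples $(1^d,p,\delta)$, with $p$ a rational polynomial of degree at most $D'$ and $\delta>0$ rational, such that $\nabla^2p\succeq\delta I$ at all points of $\X\cap M^{-1}\mathbb Z^d$, where $M=1+\lceil D'^3\|p\|_1/\delta\rceil$. Put $h_\theta=p$.

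Grid points have polynomial length, so $\Theta\in\mathsf{coNP}\subseteq\mathsf{MA}$. On $\X$ we have $\|\nabla^2p(x)-\nabla^2p(x')\|_{\rm op}\le D'^3\|p\|_1\|x-x'\|_\infty$, so every such $p$ is convex. If $f$ is convex, then $p=f+\delta\|x\|^2/2$ is admissible and within $\delta d$ of $f$. For monotonicity, require $\partial_ip\ge\delta$ on the grid and use $p=f+\delta\sum_ix_i$.

(b)$\Rightarrow$(a). Take the degree $D$ and $\varepsilon=1/4$, which gives risk at most $1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learners}]
Run the learner on the problem associated with $\Psi$. Its output is accepted with probability at least $0.66$ if $\Psi$ is unsatisfiable, and at most $0.01$ otherwise. So satisfiability is in $\mathsf{BPP}$.
\end{proof}

\paragraph{Approximate constraints.} With slack $\beta$, the right side of \eqref{eq:clip} increases by $\beta$. So $\adv(h)\le\beta$ when $\Psi$ is satisfiable. By Lemma~\ref{lem:adv}, a risk of at most $(1-\beta)^2/4-1/s(d)$ forces $\adv(h)\ge\beta+2/s(d)$. The proof of (a)$\Rightarrow$(c) then applies with the acceptance threshold $\beta+1/s(d)$.

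\subsection{Proof of Proposition~\ref{prop:easy}}\label{app:easy}

For the kernel $\exp(x^\top x'/d)$, a polynomial $p=\sum_\alpha p_\alpha x^\alpha$ of degree $l$ has squared norm
\begin{equation}\label{eq:norm}
\sum_\alpha\alpha!\,d^{|\alpha|}p_\alpha^2\le l!\,d^{\,l}\,\|p\|_1^2 .
\end{equation}
For the Gaussian kernel, the same sum is the squared norm of $e^{-\|x\|^2/(2d)}p(x)$ \cite{SHS}.

For the first kernel put $\omega=1$. For the Gaussian kernel put $\omega(y)=e^{-y/2}p_0(y)$, where $p_0$ is a Taylor polynomial of $e^{y/2}$, rescaled so that $\omega(y_1)=1$ at a prescribed $y_1\in[0,1]$. For any $\delta>0$, an order depending only on $\delta$ gives $\|\omega-1\|_{C^2[0,1]}\le\delta$. Write $W(x)=\omega(\|x\|^2/d)$. On $\X$ we have $|W-1|\le\delta$, $|\partial_iW|\le2\delta/d$ and $\|\nabla^2W\|_{\rm op}\le6\delta/d$.

(a) Let $y_1$ be the common value of $\|x\|^2/d$ on the support of $\rho_1$, and let $g=fW$. Then $\risk(g)=0$. By Prop.~\ref{prop:glue}, $f=O(1)$, $\partial_if=O(1/d)$ and $\|\nabla^2f\|_{\rm op}=O(1/d)$ on $\X$. By the product rule, $\partial_i(g-f)$ and $\|\nabla^2(g-f)\|_{\rm op}$ are $O(\delta/d)$. For a small constant $\delta$, this is below the margins of order $1/d$ computed in Appendix~\ref{app:reduction}, so $g$ has the shape. Its norm is bounded by \eqref{eq:norm}.

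(b) On $\X$ we have $0\le f\le D$. Take a univariate polynomial $p$ within $\delta$ of the square root on $[0,D]$. Put $g=(p\circ f)W$ and $A=g\otimes g$. Then $f_A=g^2$ is within $O_D(\delta)$ of $f$, and $\tr A=\|g\|_\hh^2$ is bounded by \eqref{eq:norm}. \qed

\subsection{Proof of Theorem~\ref{thm:sos}}\label{app:sos}

We run the coupling of Thm.~\ref{thm:reduction}(b) with the functional of Fact~\ref{fact:xor} in place of a satisfying assignment.

\paragraph{Step 1. The system.} Draw the equations of Fact~\ref{fact:xor} for a large $n$. Delete each equation that contains a variable occurring more than $\Delta$ times. By Markov's inequality, a given equation is deleted with probability at most $9\Delta_0/\Delta\le1/20$. So with probability at least $1/2$, at most a tenth of them are deleted.

Fix an outcome for which this and the conclusions of Fact~\ref{fact:xor} hold, and discard unused variables. We obtain a $\gamma$-far system $\Phi$ with $\Theta(n)$ variables, so $d=\Theta(n)$. By Prop.~\ref{prop:glue} and the computation in Appendix~\ref{app:reduction}, the problems \eqref{eq:cvx} and \eqref{eq:mon} have degree $D$ and their respective shapes.

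\paragraph{Step 2. An identity valid for every $w$.} For $z\in\{0,1\}^d$, let $H(z)=\E_\sigma h(\sigma\odot z)$ in the convex case and $H(z)=h(2z-\mathbf 1)$ in the monotone case. Write $a=a(r,t)$ and $b^w=b(U_w(r,t))$. Since $U_w$ is a bijection,
\[
\E_{\rho_0}h-\E_{\rho_1}h=\E_{r,t}\big[H(b^w)-H(a)\big]
\]
for every $w$, whether or not it satisfies $\Phi$.

We pass from $a$ to $b^w$ one coordinate at a time, through the points $z^{[i]}=(b^w_1,\dots,b^w_i,a_{i+1},\dots,a_d)$. For $y\in[-1,1]$, let $x^{i,y}(w)$ be $\sigma\odot z^{[i]}$ in the convex case and $2z^{[i]}-\mathbf 1$ in the monotone case, with its $i$-th coordinate replaced by $y$. A univariate $C^2$ function $g$ satisfies
\[
\frac{g(1)+g(-1)}2-g(0)=\int_{-1}^1\frac{1-|y|}2\,g''(y)\,dy,\qquad g(1)-g(-1)=\int_{-1}^1g'(y)\,dy .
\]
Let $\zeta(y)=(1-|y|)/2$ in the convex case and $\zeta=1$ in the monotone case. Telescoping gives, for every $w$,
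\begin{equation}\label{eq:hybrid}
\E_{\rho_0}h-\E_{\rho_1}h=\E_{r,t,\sigma}\sum_{i=1}^d\int_{-1}^1\zeta(y)\,(b^w_i-a_i)\,\mathcal D_ih\big(x^{i,y}(w)\big)\,dy .
\end{equation}
The left side does not depend on $w$, so it is unchanged when we apply $\pE$.

\paragraph{Step 3. Squares contribute non-negatively.} Fix $r,t,\sigma,i,y$, and write $x(w)=x^{i,y}(w)$. We claim that
\begin{equation}\label{eq:square}
\pE\big[(b^w_i-a_i)\,g(w)^2\big]\ge0\qquad\text{whenever }\deg g\le c_0n-\nu .
\end{equation}
If $a_i=0$, the expression in brackets is the square of $b_i^wg(w)$, which has degree at most $c_0n$. If $a_i=1$, then by Lemma~\ref{lem:coupling} the factor $b^w_i-1$ is zero in a vertex block, and is $-\mathbf 1_{\{w\text{ violates }j\}}$ in the block of constraint $j$. Fact~\ref{fact:xor}(ii) gives the claim in each case.

Each coordinate of $x(w)$ depends on at most $\nu$ bits of $w$. So for a polynomial $p$, the function $p(x(w))$ has degree at most $\nu\deg p$. Moreover $1-x_l(w)^2$ is non-negative and depends on at most $\nu$ bits, so it is the square of a function of degree at most $\nu$. Hence \eqref{eq:square} applies to $p(x(w))^2$ and to $(1-x_l(w)^2)\,p(x(w))^2$ whenever $\deg p\le c_0n/\nu-2$.

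Under the hypothesis of (b), with $c$ small and $d$ large, applying $\pE$ to \eqref{eq:hybrid} therefore gives $\E_{\rho_0}h\ge\E_{\rho_1}h$. By \eqref{eq:risk}, this proves (b).

\paragraph{Step 4. Truncating the feature map.} Up to an isometry, $\phi(x)=\bigoplus_{l\ge0}(x/\sqrt d)^{\otimes l}/\sqrt{l!}$, multiplied by $e^{-\|x\|^2/(2d)}$ in the Gaussian case. Keep the terms with $l\le J$, and replace the Gaussian factor by its Taylor polynomial of order $J$ in $\|x\|^2/(2d)$. This defines a polynomial map $\phi_J$ of degree at most $3J$ with finite-dimensional range. Since $\|x\|^2\le d$, we have $\|\phi\|\le\sqrt e$ and $\|\phi-\phi_J\|\le3/\sqrt{J!}$ on $\X$.

Thus $\phi_J^\top A_i\phi_J$ is a finite sum of squares of polynomials of degree at most $3J$, and it differs from $f_{A_i}$ by $O(\|A_i\|_{\rm op}/\sqrt{J!})$ on $\X$. Take $J=\lfloor(c_0n/\nu-2)/3\rfloor=\Theta(d)$ and apply $\pE$ to \eqref{eq:hybrid}. The sums of squares contribute non-negatively by Step 3, and the remainders are bounded by \eqref{eq:pE}. We obtain
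\[
\E_{\rho_1}h-\E_{\rho_0}h\le O\Big(\frac{d\,2^{n/2}}{\sqrt{J!}}\Big)\max_i\|A_i\|_{\rm op}\le e^{-c\,d\log d}\max_i\|A_i\|_{\rm op}
\]
for a small constant $c$ and all large $d$. By \eqref{eq:risk}, $\risk(h)\ge\frac14-\frac12(\E_{\rho_1}h-\E_{\rho_0}h)$, which proves (a). \qed

\section{Relationship to earlier work}\label{app:related}

\paragraph{Lower bounds for particular representations.} The closest results we know concern specific architectures. Hertrich and Loho \cite{HL} use extension complexity to prove exponential lower bounds for input-convex and monotone maxout networks. Their targets are support functions of polytopes such as the matching polytope, computed exactly or up to a small uniform multiplicative error. Mikulincer and Reichman \cite{MR} use monotone circuit bounds to separate monotone from general threshold networks. Lower bounds for semidefinite formulations \cite{LRS}, which are now exponential \cite{KL,PP}, concern a larger but still specific family of representations.

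Those results are unconditional, whereas Thm.~\ref{thm:models} rests on an assumption that it shows to be necessary. To our knowledge, it is the first lower bound for convex or monotone regression that applies to every efficient representation. It also holds for targets of constant degree, in mean square, and at the risk of the constant predictor.

\paragraph{Hardness of recognition and of learning.} The results of \cite{AOPT,AH,CH} show that the shape of a given polynomial is hard to decide. They leave open the use of another representation, and Example~\ref{ex:cubic} shows that this can succeed.

There are known obstacles to deriving representation-independent hardness of learning from NP-hardness \cite{ABX}. Thm.~\ref{thm:learners} avoids them because a hard constraint must hold on every input, including data that no convex function fits. Bubeck et al.\ \cite{BLPR} show that robustness can make an easy learning task hard. There the good predictor is hard to find, whereas here it is given to the learner.

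\paragraph{Origin of the ingredients.} Splitting a witness into individually uniform shares is standard in zero-knowledge proofs; see for example \cite{IKOS}. The constraint blocks follow the monotone encoding of constraint satisfaction used in \cite{RM,GP}. Replacing a witness by a pseudo-expectation is the usual way to transfer the bounds of \cite{Gri,Sch} through a reduction. The new steps are the point--line blocks that create the gap of Lemma~\ref{lem:barrier}, and the gluing across that gap in Prop.~\ref{prop:glue}.

\end{document}
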